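# Minimax-Optimal Generalization Bounds for Saliency-Regularized Deep Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Saliency-regularized deep multi-task learning couples nonlinear task heads by making their input gradients agree along a weighted task graph. Bai and Zhao stated a generalization bound for this model in terms of the spectral gap of the graph. We show that their bound fails for general Lipschitz heads, and we determine the optimal one. With $T$ tasks, $n$ samples per task and $K\ge3$ features, the cost of learning the heads is of order $(\Gamma/nT)^{1/K}$. Here $\Gamma\in[1,T]$ is an effective number of tasks, defined through effective resistances. Learning the representation adds only its Rademacher average. A lower bound for all learning algorithms matches both terms on every weighted graph, with no logarithmic factors and with constants independent of the dimension. We also give a bound that remains valid when the graph is learned from the training data.

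## 1 Introduction

Deep multi-task learning (MTL) fits one shared representation and one head for each task. The saliency-regularized model (SRDML) of Bai and Zhao [3] also requires related heads to have similar input gradients. Their main result, Theorem 2 of [3], bounds the excess risk of empirical risk minimization by

$$
c_1L\frac{G(\mathcal H(\mathbf X))}{nT}+c_2B\frac{\lambda_{\min}^{-1/2}\sup_h\|h(\mathbf X)\|}{n\sqrt{nT}}+\sqrt{\frac{8\ln(4/\delta)}{nT}}. \tag{1}
$$

Here $G$ is the Gaussian average, $B^2$ bounds the saliency regularizer, and $\lambda_{\min}$ is the smallest nonzero eigenvalue of the graph Laplacian. We read $L$ as the Lipschitz constant of the heads, as in the appendix of [3].

Three difficulties remain. **(1) Nonlinear heads.** Identical heads have zero regularizer, but their common function must still be learned. Expression (1) omits this cost, and it is false in the stated generality (Section 4.4). **(2) Uneven task relations.** Some tasks can borrow many samples and others almost none. One eigenvalue cannot describe this. **(3) Learned task relations.** SRDML learns its graph, whereas a bound for a fixed graph does not cover a data-dependent choice.

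This paper addresses all three. First, we define an effective number of tasks and prove an upper bound in terms of it, for an arbitrary representation class. Second, we prove a matching lower bound on every graph. Third, we make the upper bound uniform over all graphs. Finally, we give examples in which the new quantity is polynomially smaller than its spectral counterparts.

## 2 Related Work

**Multi-task representation learning.** Maurer, Pontil and Romera-Paredes [13] separate the costs of the representation and the heads using Maurer's chain rule [12]. Tripuraneni, Jordan and Jin [15] handle general Lipschitz heads at the price of a factor $\log(nT)$. For one task, Chu and Raginsky [7] obtain a Rademacher chain rule without this factor. We borrow their use of the Bednorz–Latała theorem [5] and their idea of refining the head and the representation together. None of these bounds uses a task graph.

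**Graph regularization.** Maurer [11], Wang et al. [16] and Yousefi et al. [17] give spectral bounds for linear or kernel predictors on fixed features.

**Lipschitz classes and optimal matching.** The single-task rate $n^{-1/K}$ goes back to Dudley [8]. Smoothing followed by a Sobolev estimate is standard in matching theory [6], as is the use of dyadic radii under moment conditions [9]. Our lower bound is a vector-valued version of the stopped multiscale construction of Ajtai, Komlós and Tusnády [1]; see also [14]. Our control of conditional means by entropy follows the idea of Marton's method [10], and information was combined with chaining in [2].

## 3 Proposed Complexity Measure

We first describe the model, then motivate and define the quantity that governs its error.

### 3.1 Problem Formulation

Task $t$ has distribution $\mu_t$ on $\mathcal X\times\mathbb R$. As in Theorem 2 of [3], the sample $(\mathbf X,\mathbf Y)=(x_{ti},y_{ti})$ is drawn from $\prod_t\mu_t^n$. The predictor for task $t$ is $f_t\circ h$, where $h:\mathcal X\to\mathbb R^K$ belongs to a class $\mathcal H$. We write $|\cdot|$ for Euclidean norms and $N=nT$. The letters $c,C$ denote positive universal constants.

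Fix $L,B>0$ and symmetric weights $\omega_{st}\ge0$. Let $\Lambda$ be their Laplacian, with eigenvalues $\lambda_1\le\dots\le\lambda_T$. The class $\mathcal F(\omega,B)$ consists of all $\mathbf f\in C^1(\mathbb R^K)^T$ such that, for every $t$ and $z$,

$$
f_t(0)=0,\qquad|\nabla f_t(z)|\le L,\qquad\sum_{s<s'}\omega_{ss'}|\nabla f_s(z)-\nabla f_{s'}(z)|^2\le B^2. \tag{2}
$$

These are the conditions of [3] with the Euclidean distance, counting each edge once.

### 3.2 Motivations

A task with many close neighbors can be learned at a fine spatial resolution, and an isolated task only at a coarse one. A sharp bound therefore needs a separate resolution for each task.

To find it, we average the $T$ Lipschitz constraints with probability weights $\pi_t$ and add the saliency constraint. The resulting quadratic form is the energy of an electrical network. Its edges have conductances $L^2\omega_{st}/B^2$, and task $t$ is joined to the ground with conductance $\pi_t$. The resistance from $t$ to the ground measures how freely $f_t$ can move.

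### 3.3 Effective Number of Tasks

**Definition 1.** Let $\pi$ range over the probability vectors for which $M_\pi=\operatorname{diag}(\pi)+(L/B)^2\Lambda$ is invertible. Put $g_t(\pi)=(M_\pi^{-1})_{tt}$ and

$$
\Gamma=\Gamma(\omega,B)=\min_\pi\Big(\frac1T\sum_{t=1}^Tg_t(\pi)^{\frac1{K-1}}\Big)^{K-1},\qquad\Gamma_\infty=\min_\pi\max_tg_t(\pi).
$$

**Proposition 1.** *Both minima are attained, and $\sum_tg_t^{1/(K-1)}$ is convex in $\pi$. Moreover:*

1. *$1\le\Gamma\le\Gamma_\infty\le T$, and $\Gamma\le\Gamma_{\rm sp}:=\sum_k(1+TL^2\lambda_k/B^2)^{-1}$.*
2. *If the graph is connected, then $\Gamma_\infty\le1+B^2/(L^2\lambda_{\min})$.*
3. *If the weighted graph is vertex-transitive, then $\Gamma=\Gamma_\infty=\Gamma_{\rm sp}$.*

## 4 Theoretical Analysis

We state the upper bound, the lower bound and the extension to learned graphs, and then compare them with earlier results. All proofs are in the appendix. Throughout, $K\ge3$.

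### 4.1 Generalization Error Bound

**Assumption 1** ([3, 13]). Each loss $\mathcal L_t$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument.

**Definition 2 (Risks).** Let $\mathcal E(h,\mathbf f)=\frac1T\sum_t\mathbb E_{\mu_t}\mathcal L_t(f_t(h(X)),Y)$, and let $\hat{\mathcal E}$ be its empirical version. Given a fixed subclass $\mathcal F'\subseteq\mathcal F(\omega,B)$, let $\mathcal E^*$ be the infimum of $\mathcal E$ over $\mathcal H\times\mathcal F'$. Let $(\hat h,\hat{\mathbf f})$ minimize $\hat{\mathcal E}$ over the same set. We assume the usual measurability of suprema and minimizers.

**Definition 3 (Size of the representation class).** For $V\subset\mathbb R^m$, let $\mathfrak R(V)=\mathbb E\sup_{v\in V}\langle\varepsilon,v\rangle$, where $\varepsilon$ has independent uniform signs. Let $G(V)$ be the same average with standard normal variables. Put $\mathcal H(\mathbf X)=\{(h(x_{ti}))_{t,i}:h\in\mathcal H\}\subset\mathbb R^{KN}$ and

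$$
R_\infty=\sup_h\max_{t,i}|h(x_{ti})|,\qquad R_2=\sup_h\Big(\frac1N\sum_{t,i}|h(x_{ti})|^2\Big)^{1/2}=\frac{\sup_h\|h(\mathbf X)\|}{\sqrt{nT}}.
$$

**Theorem 1 (Generalization Error).** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\mathcal E(\hat h,\hat{\mathbf f})-\mathcal E^*\le CL\frac{\mathfrak R(\mathcal H(\mathbf X))}{nT}+CL\frac{\min\{R_\infty\Gamma^{1/K},\,R_2\Gamma_\infty^{1/K}\}}{(nT)^{1/K}}+\sqrt{\frac{8\ln(2/\delta)}{nT}}.
$$

*The expected excess risk is at most the expectation of the first two terms.*

We make two remarks. **1)** Since $\mathfrak R\le\sqrt{\pi/2}\,G$, the first term is at most a constant times the first term of (1). **2)** For a connected graph, Proposition 1 bounds the second term using the parameters of (1) and the dimension $K$:

$$
CL\,\frac{\sup_h\|h(\mathbf X)\|}{\sqrt{nT}}\left(\frac{\min\{T,\ 1+B^2/(L^2\lambda_{\min})\}}{nT}\right)^{1/K}. \tag{3}
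$$

As $B$ decreases, the rate improves from $n^{-1/K}$ to $(nT)^{-1/K}$. This proves the qualitative claim of [3] that the regularizer reduces the error.

### 4.2 Matching Lower Bound

**Theorem 2 (Optimality on Every Graph).** *Fix any $n,T,\omega,B$, any $L,R>0$ with $LR\le1$, and any $\theta\in[0,R]$. Take the loss $\min\{1,|u-y|\}$ and $\mathcal F'=\mathcal F(\omega,B)$. There are an input space and a class $\mathcal H$, with $R_\infty\le R$ and $\mathfrak R(\mathcal H(\mathbf X))\le\theta nT$ for every $\mathbf X$, with the following property. For every learning algorithm, there are $\mu_1,\dots,\mu_T$ on which its expected risk exceeds $\mathcal E^*$ by at least*

$$
cL\theta+cLR\Big(\frac{\Gamma}{nT}\Big)^{1/K}.
$$

*The algorithm may be randomized and may output arbitrary predictors. If $\theta=0$, then $\mathcal H$ is a single map.*

The condition $LR\le1$ keeps predictions on the scale of the bounded loss. Theorems 1 and 2 thus determine, up to universal constants, the worst minimax excess risk over representation classes of radius $R$ and normalized complexity $\theta$.

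On a complete graph with equal weights, put $x=B^2/(L^2\lambda_{\min})$. Then $\Gamma=T(1+x)/(T+x)\ge\frac12\min\{T,1+x\}$. Hence (3) is optimal among bounds that see a connected graph only through $\lambda_{\min}$.

### 4.3 Learned Task Relations

**Theorem 3 (Uniformity over Graphs).** *Fix $L$. Under Assumption 1, with probability at least $1-\delta$, the following holds simultaneously for all $\omega$, $B$, $h\in\mathcal H$ and $\mathbf f\in\mathcal F(\omega,B)$:*

$$
|\mathcal E(h,\mathbf f)-\hat{\mathcal E}(h,\mathbf f)|\le CL\frac{\mathfrak R(\mathcal H(\mathbf X))}{nT}+CLR_\infty\Big(\frac{\Gamma(\omega,B)}{nT}\Big)^{1/K}+C\sqrt{\frac{\ln(2T)}n+\frac{\ln(1/\delta)}{nT}}.
$$

Choosing all $\binom T2$ weights from the data therefore costs only $\sqrt{\ln(2T)/n}$. The factor $\ln(2T)$ cannot be replaced by $o(\ln T)$; see Appendix B.

### 4.4 Relation with Other MTL Bounds

**The bound of Bai and Zhao.** Take $T=2$, $\omega_{12}=L=B=R=1$ and $\theta=0$ in Theorem 2. Then (2) is the class $\mathcal F_{\epsilon(\alpha)}$ of [3] with $\alpha=1$, and $G(\mathcal H(\mathbf X))=0$. Integrating (1) over $\delta$ would give expected excess risk $O(n^{-1/2})$. Theorem 2 gives at least $cn^{-1/K}$, a contradiction.

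The contradiction persists if the middle term of (1) has order $n^{-1/2}$, as the discussion in [3] suggests. For each $n$ our construction uses finitely many heads, so one may restrict to a finite class in which all minimizers exist.

**Deep MTL bounds.** For the class of all $L$-Lipschitz heads, the head term of [13] does not tend to zero. The head term of [15] is of order $LR\,n^{-1/K}\log(nT)$, and the same logarithm multiplies its representation term. For this class, Theorem 1 removes both logarithms and gains a further factor $(\Gamma/T)^{1/K}$. For $T=1$ it recovers the Lipschitz bound of [7], with a constant independent of $K$.

**Shallow MTL bounds.** The linear bounds of [11, 16] scale as $\sqrt{\Gamma_{\rm sp}/nT}$. For Lipschitz heads, $\Gamma_{\rm sp}$ is the correct graph parameter on vertex-transitive graphs. In general it is not, as the second example below shows.

## 5 Examples

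Take $L=B=1$.

**Cycle.** With unit weights, the eigenvalues are $4\sin^2(\pi k/T)$. Proposition 1 gives $\Gamma\asymp\sum_{0\le k\le T/2}(1+k^2/T)^{-1}\asymp\sqrt T$. The optimal rate is $(n\sqrt T)^{-1/K}$, while the spectral gap yields only $n^{-1/K}$.

**A core with outliers.** Let $K=3$ and $T\ge8$. Isolate $m=\lfloor T^{2/3}\rfloor$ tasks and join all other pairs with unit weights. Spread half of $\pi$ uniformly over each group. Then $g_t\le3$ on the core and $g_t=2m$ elsewhere, so $\Gamma\le(\sqrt3+\sqrt2)^2<10$. In contrast, $\Gamma_{\rm sp}\ge m+1\ge T^{2/3}$. The optimal rate is the fully pooled rate $(nT)^{-1/3}$, and using $\Gamma_{\rm sp}$ loses a factor of order $T^{2/9}$.

## 6 Conclusion

For $K\ge3$, the number $\Gamma$ determines the worst-case statistical benefit of saliency regularization on every task graph. For $K\le2$, padding the features with zeros gives our upper bounds with $3$ in place of $K$, and we do not claim optimality there. Smaller head classes, such as linear ones, can have faster rates. The results require (2) at all feature vectors and independent samples across tasks. Independence cannot simply be dropped, since $T$ copies of one labeled sample are no more informative than one copy.

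# Appendix

## A Theoretical Proofs

Put $p=1/(K-1)$ and $W=(L/B)^2\omega$. For a family $a=(a(t))_{t\le T}$ of numbers or vectors, write

$$
\mathcal D(a)=\sum_{s<t}W_{st}|a(s)-a(t)|^2.
$$

Thus $a^\top M_\pi a=\sum_t\pi_ta(t)^2+\mathcal D(a)$ for $a\in\mathbb R^T$.

Besides standard inequalities, we use three published theorems.

- **Bernoulli decomposition** [5]. Every finite $V\subset\mathbb R^m$ lies in a sum $V_1+V_2$ with $\sup_{v\in V_1}\|v\|_1\le C\mathfrak R(V)$ and $G(V_2)\le C\mathfrak R(V)$.
- **Majorizing measures** [14]. Every finite $Z\subset\mathbb R^m$ has successively finer partitions $\mathcal A_k$ with $\mathcal A_0=\{Z\}$, $|\mathcal A_k|\le2^{2^k}$, and $\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(z)\le CG(Z)$ for all $z\in Z$. Here $A_k(z)$ is the cell containing $z$.
- **Sparsification** [4, Theorem 1.1 with $d=4$]. For every graph Laplacian $\Lambda$ on $T$ vertices, there is a graph Laplacian $\Lambda'$ with at most $4T$ edges and $\Lambda/9\preceq\Lambda'\preceq\Lambda$.

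### A.1 Proof of Proposition 1

The admissible $\pi$ form a convex, relatively open subset of the simplex. As $M_\pi$ approaches a singular matrix, $\sum_tg_t\to\infty$. Hence the minima are attained. Cauchy–Schwarz gives

$$
1/g_t(\pi)=\min\{a^\top M_\pi a:a(t)=1\}. \tag{4}
$$

So $1/g_t$ is concave in $\pi$, and $g_t^p$ is convex. Taking $a\equiv1$ shows that $g_t\ge1$.

For uniform $\pi$, we have $g_t\le T$ and $\frac1T\sum_tg_t=\Gamma_{\rm sp}$. The power mean inequality gives part 1. For the same $\pi$ on a connected graph, the constant eigenvector contributes $1$ to $g_t$. The other eigenvectors together contribute at most $B^2/(L^2\lambda_{\min})$, which gives part 2. For part 3, convexity and averaging over automorphisms show that the uniform $\pi$ is optimal, and all $g_t$ are then equal. ∎

### A.2 Proof of Theorem 1

We first approximate point evaluations by bounded functionals. Let $U$ be uniform in the unit ball of $\mathbb R^K$, and let $\langle z\rangle=\max\{1,|z|\}$. On Lipschitz $C^1$ functions, define the inner-product norm

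$$
\|f\|^2=\sum_{j\ge0}2^{-j/4}\Big[4^{-j}\big(\mathbb Ef(2^jU)\big)^2+\mathbb E|\nabla f(2^jU)|^2\Big].
$$

**Lemma 1.** *For $z\in\mathbb R^K$ and $r>0$, there is a linear functional $S_{z,r}$, equal to zero when $r>1$, such that*

$$
|S_{z,r}f|\le10\langle z\rangle r^{1-K/2}\|f\|.
$$

*If $f$ is 1-Lipschitz and $f(0)=0$, then also $|S_{z,r}f-f(z)|\le5r\langle z\rangle^{5/4}$.*

*Proof.* Let $\varrho$ be the least power of two with $\varrho\ge\langle z\rangle$, and put $\sigma=r\varrho^{1/4}$. If $\sigma>1$, set $S_{z,r}=0$. Otherwise set $S_{z,r}f=\phi(\sigma)$, where

$$
\phi(\tau)=\mathbb Ef\big((1-\tau)z+\tau\varrho U\big).
$$

In both cases the approximation error is at most $2\sigma\varrho\le5r\langle z\rangle^{5/4}$.

For $0<\tau\le1$, the point $(1-\tau)z+\tau\varrho U$ has density at most $\tau^{-K}$ with respect to the law of $\varrho U$. By Cauchy–Schwarz, $|\phi'(\tau)|\le2\varrho^{9/8}\tau^{-K/2}\|f\|$. Also $|\phi(1)|\le\varrho^{9/8}\|f\|$. Integrating and using $K\ge3$ gives

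$$
|\phi(\sigma)|\le5\varrho^{9/8}\sigma^{1-K/2}\|f\|\le5\varrho\,r^{1-K/2}\|f\|.\qquad∎
$$

**Lemma 2.** *Let $\varepsilon$ be uniform on $\{\pm1\}^N$, and let $A$ be a function of $\varepsilon$ with at most $J$ values. Put $m_i=\mathbb E[\varepsilon_i\mid\varepsilon_1,\dots,\varepsilon_{i-1},A]$. Then $\mathbb E\exp(|m|^2/8)\le\sqrt J$.*

*Proof.* Condition on a value of $A$ that has probability $q>0$. Multiplying conditional probabilities gives $\prod_i(1+\varepsilon_im_i)=1/q$. Given also the preceding signs, the mean of $(1+\varepsilon_im_i)^{-1/2}$ is

$$
\tfrac12\big(\sqrt{1+m_i}+\sqrt{1-m_i}\big)\le e^{-m_i^2/8}.
$$

Hence $\prod_i(1+\varepsilon_im_i)^{-1/2}e^{m_i^2/8}$ has conditional mean at most one. So $e^{|m|^2/8}$ has conditional mean at most $q^{-1/2}$. Averaging over the values of $A$ gives the bound $\sum\sqrt q\le\sqrt J$. ∎

The next lemma is the main estimate. We index the examples by $i\le N$ and write $t(i)$ for the task of example $i$.

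**Lemma 3.** *For every fixed $\mathbf X$,*

$$
\mathbb E\sup_{h\in\mathcal H,\ \mathbf f\in\mathcal F(\omega,B)}\sum_i\varepsilon_if_{t(i)}(h(x_i))\le CL\,\mathfrak R(\mathcal H(\mathbf X))+CLN^{1-1/K}\min\{R_\infty\Gamma^{1/K},R_2\Gamma_\infty^{1/K}\}.
$$

*Proof.* Call the bound with $(R_\infty,\Gamma)$ case (a), and the bound with $(R_2,\Gamma_\infty)$ case (b). Let $R$ be the relevant radius. We may assume $0<R<\infty$.

Replace $h$ by $h/R$ and $f_t$ by $f_t(R\,\cdot)/(LR)$. Then $R=L=1$ and $\mathcal D(\nabla\mathbf f(z))\le1$. Since there are finitely many sign vectors, it suffices to treat finite subsets $V\subseteq\mathcal H(\mathbf X)$ and finite sets of heads. Fix the relevant optimal $\pi$, and write $M=M_\pi$ and $g_t=g_t(\pi)$.

**Step 1: a norm on the heads.** Put $\|\mathbf f\|_M^2=\sum_{s,t}M_{st}\langle f_s,f_t\rangle$, using the inner product above. At every point, $\sum_{s,t}M_{st}\nabla f_s\cdot\nabla f_t\le2$. In particular, $M^{1/2}\mathbf f$ is $\sqrt2$-Lipschitz and vanishes at zero. Together with (4), this gives

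$$
\|\mathbf f\|_M^2\le4\sum_{j\ge0}2^{-j/4}\le28,\qquad\|f_t\|\le\sqrt{g_t}\,\|\mathbf f\|_M. \tag{5}
$$

The second inequality holds for every tuple of Lipschitz $C^1$ functions.

**Step 2: reduction to a small Gaussian average.** Use the Bernoulli decomposition to write each $v\in V$ as $v'+v''$, with $\sum_i|v'_i|\le b:=C\mathfrak R(V)$. Let $z_i$ be the projection of $v''_i\in\mathbb R^K$ onto the centered ball of radius $\beta$. Take $\beta=1$ in case (a) and $\beta=N/b$ in case (b). If $b=0$, simply take $z=v$.

The set $Z$ of resulting vectors satisfies $G(Z)\le C\mathfrak R(V)$, by the Sudakov–Fernique inequality. Moreover,

$$
\sum_i|v_i-z_i|\le\sum_i(|v_i|-\beta)_++b\le2b.
$$

In case (b) we used $(|v_i|-\beta)_+\le|v_i|^2/\beta$. Replacing $V$ by $Z$ therefore costs at most $2b$.

In case (a), $\langle z_i\rangle=1$. In case (b), $|z_i|\le|v_i|+\min\{\beta,|v'_i|\}$. Hence $\sum_i|z_i|^2\le2N+2\beta b=4N$ and $\sum_i\langle z_i\rangle^2\le5N$.

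**Step 3: resolutions and levels.** In case (a), put

$$
\gamma_i=g_{t(i)},\qquad r_i=\gamma_i^p(N\Gamma^p)^{-1/K}.
$$

Order the examples so that $r_1\ge\dots\ge r_N$, and set $\ell_i=\lfloor\log_2i\rfloor$. In case (b), put $\gamma_i=\Gamma_\infty$, $r_i=(\Gamma_\infty/N)^{1/K}$ and $\ell_i=\ell:=\lfloor\log_2N\rfloor$.

In both cases $\ell_i$ is nondecreasing, and at most $2^{k+1}$ examples have level $k$. Since $1+p(2-K)=p$, substitution gives

$$
\sum_ir_i=\Big(\sum_i\gamma_ir_i^{2-K}\Big)^{1/2}=\Psi, \tag{6}
$$

where $\Psi=N^{1-1/K}\Gamma^{1/K}$ in case (a) and $\Psi=N^{1-1/K}\Gamma_\infty^{1/K}$ in case (b).

**Step 4: decomposition.** Let $(z,\mathbf f)$ maximize $\sum_i\varepsilon_if_{t(i)}(z_i)$, as a function of $\varepsilon$. Take majorizing-measure partitions of $Z$ and fix a point in each cell. Let $z^k$ be the chosen point of $A_k(z)$. For $k<0$, set $A_k=A_0$ and $z^k=z^0$. Define

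$$
m_i^k=\mathbb E[\varepsilon_i\mid\varepsilon_1,\dots,\varepsilon_{i-1},A_k(z)],\qquad\Theta=\max\Big\{1,\ \sup_{k\ge1}2^{-k/2}|m^k|\Big\}.
$$

Then $m^k=0$ for $k\le0$. Lemma 2 gives $\mathbb P(|m^k|>u2^{k/2})\le e^{-u^22^k/16}$ for $u\ge3$. Hence $\mathbb E\Theta\le C$.

For integers $d\ge0$, define linear functionals of the heads by

$$
\xi_{i,d}(\mathbf f)=S_{z_i^{\ell_i-d},\,r_i2^{d/4}}f_{t(i)},\qquad\psi_{i,d}=\xi_{i,d}-\xi_{i,d+1}.
$$

They vanish for large $d$. Telescoping gives $\sum_i\varepsilon_if_{t(i)}(z_i)=\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$
\begin{aligned}
\mathrm I&=\sum_i\varepsilon_i\big(f_{t(i)}(z_i)-\xi_{i,0}(\mathbf f)\big),\\
\mathrm{II}&=\sum_{d\ge0}\sum_i(\varepsilon_i-m_i^{\ell_i-d})\,\psi_{i,d}(\mathbf f),\\
\mathrm{III}&=\sum_{d\ge0}\sum_im_i^{\ell_i-d}\,\psi_{i,d}(\mathbf f).
\end{aligned}
$$

**Step 5: the remainder I.** Apply Lemma 1, and then Cauchy–Schwarz within each level:

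$$
\mathrm I\le\sum_i|z_i-z_i^{\ell_i}|+5\sum_ir_i\langle z_i^{\ell_i}\rangle^{5/4}\le\sum_{k\ge0}2^{(k+1)/2}\operatorname{diam}A_k(z)+25\Psi\le CG(Z)+25\Psi.
$$

**Step 6: the martingale part II.** Fix $d$. The $\sigma$-fields

$$
\mathcal G_i=\sigma(\varepsilon_1,\dots,\varepsilon_{i-1},A_{\ell_i-d}(z))
$$

increase with $i$, because $\ell_i$ is nondecreasing. The functional $\psi_{i,d}$ is $\mathcal G_i$-measurable, and $m_i^{\ell_i-d}=\mathbb E[\varepsilon_i\mid\mathcal G_i]$. So the terms $(\varepsilon_i-m_i^{\ell_i-d})\psi_{i,d}$ are martingale differences in the Hilbert space dual to $\|\cdot\|_M$. By Lemma 1, (5), Step 2 and (6),

$$
\begin{aligned}
\mathbb E\Big\|\sum_i(\varepsilon_i-m_i^{\ell_i-d})\psi_{i,d}\Big\|_*^2
&\le C\,\mathbb E\sum_i\gamma_i(r_i2^{d/4})^{2-K}\big(\langle z_i^{\ell_i-d}\rangle^2+\langle z_i^{\ell_i-d-1}\rangle^2\big)\\
&\le C2^{-d/4}\Psi^2.
\end{aligned}
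$$

Take square roots, sum over $d$, and use $\|\mathbf f\|_M^2\le28$. This gives $\mathbb E\,\mathrm{II}\le C\Psi$.

**Step 7: the drift III.** Substitute $k=\ell_i-d$. Lemma 1 gives

$$
\mathrm{III}\le\sum_{k\ge1}\sum_{i:\ell_i\ge k}|m_i^k|\Big[|z_i^k-z_i^{k-1}|+Cr_i2^{(\ell_i-k)/4}\big(\langle z_i^k\rangle^{5/4}+\langle z_i^{k-1}\rangle^{5/4}\big)\Big].
$$

The first summand contributes at most $\Theta\sum_{k\ge1}2^{k/2}\operatorname{diam}A_{k-1}(z)\le C\Theta G(Z)$.

In case (a), apply Cauchy–Schwarz on each block $2^l\le i<2^{l+1}$. The second summand then contributes at most

$$
C\Theta\sum_l\sum_{k\le l}2^{k/2}2^{l/2}r_{2^l}2^{(l-k)/4}\le C\Theta\sum_l2^lr_{2^l}\le C\Theta\Psi.
$$

The last step uses that $r_i$ is nonincreasing.

In case (b), Hölder's inequality and $|m_i^k|\le1$ give, for every $w\in Z$,

$$
\sum_i|m_i^k|\langle w_i\rangle^{5/4}\le(\Theta^22^k)^{3/8}(5N)^{5/8}\le C\Theta N2^{-3(\ell-k)/8}.
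$$

The second summand then contributes at most $C\Theta\Psi\sum_{k\le\ell}2^{-(\ell-k)/8}\le C\Theta\Psi$.

Taking expectations, adding the three parts and undoing the scaling proves the lemma. ∎

*Proof of Theorem 1.* Let $\mathfrak R_{\rm loss}$ be the Rademacher average of the set of loss vectors on the sample. By symmetrization, $\sup(\mathcal E-\hat{\mathcal E})-2\mathfrak R_{\rm loss}/N$ has nonpositive mean. Changing one example changes it by at most $3/N$. McDiarmid's inequality gives, with probability at least $1-\delta/2$,

$$
\sup(\mathcal E-\hat{\mathcal E})\le\frac{2\mathfrak R_{\rm loss}}N+3\sqrt{\frac{\ln(2/\delta)}{2N}}. \tag{7}
$$

By the contraction inequality, Lemma 3 bounds $\mathfrak R_{\rm loss}$.

For a fixed comparator, Hoeffding's inequality gives $\hat{\mathcal E}-\mathcal E\le\sqrt{\ln(2/\delta)/(2N)}$ with probability at least $1-\delta/2$. Add this to (7) and use empirical optimality. Letting the comparator's risk tend to $\mathcal E^*$ proves the first claim. In expectation the comparator term vanishes, so symmetrization alone proves the second. ∎

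### A.3 Proof of Theorem 2

The optimality conditions for $\pi$ supply the directions in which we perturb the heads.

**Lemma 4.** *There are $q_t\in(0,1]$ and $u_t\in\mathbb R^T$ with $u_t(t)=1$ such that, writing $\rho_t=q_t^{1/K}$:*

1. *$\frac1T\sum_t\rho_t=(\Gamma/T)^{1/K}$.*
2. *$\sum_tq_tu_t(s)^2\le1$ for every $s$.*
3. *$\sum_tq_t\mathcal D(u_t)\le1$, and $\mathcal D(u_t)\le1$ for every $t$.*
4. *The numbers $\eta_t=\big(\sum_sq_s\rho_s^2u_s(t)^2\big)^{1/2}$ satisfy $\sum_t\eta_t\le\sqrt2\sum_t\rho_t$.*

*Proof.* Take $\pi$ optimal for $\Gamma$. Put $P=M_\pi^{-1}$ and $\Sigma=\sum_tg_t^p=T\Gamma^p$. Define

$$
u_t=Pe_t/g_t,\qquad q_t=g_t^{1+p}/\Sigma.
$$

Then $\rho_t=g_t^p\Sigma^{-1/K}$, which gives part 1.

Let $\nu_s=\sum_tq_tu_t(s)^2$. Since $\partial g_t/\partial\pi_s=-P_{st}^2$, we have $\partial\Sigma/\partial\pi_s=-p\Sigma\nu_s$. Optimality in the direction $e_s-\pi$ gives $\nu_s\le\sum_{s'}\pi_{s'}\nu_{s'}$. Also $u_t^\top M_\pi u_t=1/g_t\le1$, and therefore

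$$
\sum_s\pi_s\nu_s+\sum_tq_t\mathcal D(u_t)=\sum_tq_t/g_t=1.
$$

Parts 2 and 3 follow, as does $q_t\le\nu_t\le1$.

For part 4, expand $\sum_t\eta_t^2/\rho_t$ as a sum over $(s,t)$. A term with $\rho_s\le\rho_t$ is at most $\rho_tq_su_s(t)^2$. For the other terms, the symmetry of $P$ gives

$$
q_su_s(t)^2=(\rho_t/\rho_s)^{K-2}q_tu_t(s)^2.
$$

A term with $\rho_s>\rho_t$ thus equals $\rho_s(\rho_t/\rho_s)^{K-3}q_tu_t(s)^2$, which is at most $\rho_sq_tu_t(s)^2$. Part 2 now yields $\sum_t\eta_t^2/\rho_t\le2\sum_t\rho_t$. Cauchy–Schwarz finishes the proof. ∎

**Step 1: random examples.** Let $\kappa\in(0,1)$ be a universal constant, fixed in Step 5. The constants $C$ below do not depend on it. Choose integers $j(t)\ge0$ so that $r_t=2^{-j(t)}$ satisfies

$$
\tfrac12(\kappa/n)^{1/K}\rho_t<r_t\le(\kappa/n)^{1/K}\rho_t. \tag{8}
$$

Let $\mathcal C_j$ be a maximal $2^{-j}/4$-separated subset of the ball in $\mathbb R^K$ with center $\frac34e_1$ and radius $\frac14$. Comparing volumes gives $|\mathcal C_j|\ge2^{jK}$.

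For each $t$ and $i\le2n$, draw a uniform point $z_{ti}\in\mathcal C_{j(t)}$ and a uniform sign $\varepsilon_{ti}$, all independently. For $x\in\mathcal C_j$, put

$$
a_{j,x}=\sum_{t:\,j(t)=j}\ \sum_{i:\,z_{ti}=x}\varepsilon_{ti}u_t\in\mathbb R^T.
$$

By (8), every positive semidefinite quadratic form $Q$ satisfies

$$
\mathbb EQ(a_{j,x})\le2\kappa\sum_{t:\,j(t)=j}q_tQ(u_t). \tag{9}
$$

**Step 2: construction of the heads.** Let

$$
\varphi_{j,x}(z)=2^{-j}\big(1-64\cdot4^j|z-x|^2\big)_+^2.
$$

This function is $C^1$. Its gradient is bounded by $C_0=512$ and is $C_02^j$-Lipschitz. For fixed $j$, these functions are nonzero on disjoint open balls of radius $2^{-j}/8$, none of which contains the origin.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and let $\chi(w)=\min\{1,(2-|w|)_+\}$. Starting from $F^0=0$, we define maps $F^j:\mathbb R^K\to\mathbb R^T$ recursively. Set

$$
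\tilde b_{j,x}(s)=\operatorname{clip}(a_{j,x}(s))\,\chi(\nabla F_s^j(x)).
$$

Let $b_{j,x}=\tilde b_{j,x}$ if $\mathcal D(\tilde b_{j,x})\le9$ and $\mathcal D(\nabla F^j(x))\le1$. Otherwise let $b_{j,x}=0$. Put

$$
\Delta^j=\sum_{x\in\mathcal C_j}b_{j,x}\varphi_{j,x},\qquad F^{j+1}=F^j+\Delta^j.
$$

Only finitely many layers $\Delta^j$ are nonzero. Let $F$ be their sum. Since $\operatorname{clip}$ and $\chi$ are 1-Lipschitz,

$$
|\tilde b_{j,x}(s)-\tilde b_{j,x}(s')|\le|a_{j,x}(s)-a_{j,x}(s')|+\min\{1,|a_{j,x}(s)|\}\,|\nabla F_s^j(x)-\nabla F_{s'}^j(x)|. \tag{10}
$$

**Step 3: the constraints hold everywhere.** Let $\mathsf N$ be either the seminorm $a\mapsto|a(s)|$ for some $s$, or the seminorm $\sqrt{\mathcal D}$. By construction, $\mathsf N(b_{j,x})\le3$. Also, $\mathsf N(b_{j,x})\ne0$ implies $\mathsf N(\nabla F^j(x))\le2$. By disjointness of the balls, $\nabla\Delta^l$ is $3C_02^l$-Lipschitz with respect to $\mathsf N$.

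Fix $z$ with $\mathsf N(\nabla F(z))\ne0$. Take the last $j$ with $\mathsf N(\nabla\Delta^j(z))\ne0$, and let $x\in\mathcal C_j$ be the center of the ball containing $z$. Then

$$
\mathsf N(\nabla F(z))\le\mathsf N(\nabla F^j(x))+\sum_{l<j}3C_02^l|z-x|+3C_0\le2+6C_0.
$$

With $c_0=1/(2+6C_0)$, the heads $f_t=c_0LR\,F_t(\cdot/R)$ therefore satisfy (2).

**Step 4: the gradients are small on average.** Condition on all positions and on the signs of scales below $j$. Reversing all signs of scale $j$ reverses $\Delta^j$. So the layers are martingale differences, given the positions. By (9) and Lemma 4(2), every fixed $z$ satisfies

$$
\mathbb E|\nabla F_s^j(z)|^2\le2C_0^2\kappa. \tag{11}
$$

Fix $s,s'$ and put $E_j=\sup_z\mathbb E|\nabla F_s^j(z)-\nabla F_{s'}^j(z)|^2$. The vector $a_{j,x}$ is independent of $F^j$. Orthogonality of the layers, (9) and (10) give

$$
E_{j+1}\le E_j+4C_0^2\kappa\sum_{t:\,j(t)=j}q_t\Big[(u_t(s)-u_t(s'))^2+u_t(s)^2E_j\Big].
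$$

Iterating and using Lemma 4(2), we get

$$
E_j\le4C_0^2\kappa\,e^{4C_0^2}\sum_tq_t(u_t(s)-u_t(s'))^2.
$$

Multiply by $W_{ss'}$ and sum over pairs. Lemma 4(3) yields

$$
\mathbb E\,\mathcal D(\nabla F^j(z))\le C\kappa. \tag{12}
$$

**Step 5: the heads nearly fit the signs.** Fix $(t,i)$, let $j=j(t)$, and condition on $z_{ti}=x$. This does not change the law of $F^j$. Write $a_{j,x}=\varepsilon_{ti}u_t+a'$, where $a'$ is the sum over the other examples and still satisfies (9).

By (9), (11), (12), Lemma 4 and Markov's inequality, the following hold together with probability at least $1-C\kappa$:

$$
|\nabla F_t^j(x)|\le1,\qquad\mathcal D(\nabla F^j(x))\le1,\qquad\mathcal D(a')\le1.
$$

On this event, (10) and $\mathcal D(u_t)\le1$ give $\sqrt{\mathcal D(\tilde b_{j,x})}\le3$. Hence $b_{j,x}(t)=\operatorname{clip}(\varepsilon_{ti}+a'(t))$, which is within $|a'(t)|$ of $\varepsilon_{ti}$. Off the event, the difference is at most $2$. Since $\Delta_t^j(x)=r_tb_{j,x}(t)$,

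$$
\mathbb E|\Delta_t^j(z_{ti})-r_t\varepsilon_{ti}|\le C\sqrt\kappa\,r_t.
$$

For $l\ne j$, the vectors $a_{l,\cdot}$ are independent of $z_{ti}$, and $|b_{l,\cdot}(t)|\le|a_{l,\cdot}(t)|$. Orthogonality, (9) and (8) give

$$
\mathbb E\Big(\sum_{l\ne j}\Delta_t^l(z_{ti})\Big)^2\le2\kappa\sum_sq_sr_s^2u_s(t)^2\le2\kappa(\kappa/n)^{2/K}\eta_t^2.
$$

Combine the last two estimates with Lemma 4(4) and (8). For a sufficiently small universal $\kappa$,

$$
\sum_t\mathbb E|F_t(z_{ti})-r_t\varepsilon_{ti}|\le C\sqrt\kappa\sum_tr_t\le\frac14\sum_tr_t. \tag{13}
$$

**Step 6: the cost of the heads.** Let $\mathcal X$ be the disjoint union of the centered ball of radius $R$ and $2nT$ extra points. Let $\mathcal H$ consist of all maps that are the identity on the ball and send each extra point to $\pm\theta e_1$. Then $R_\infty\le R$ and $\mathfrak R(\mathcal H(\mathbf X))\le\theta N$.

Let $\mu_t$ be the law of $(Rz_{ti},\,c_0LRr_t\varepsilon_{ti})$ for a uniform index $i\le2n$. Put $\bar y=c_0LR\sum_tr_t/T$. By Step 3 and (13), the average of $\mathcal E^*$ over the random construction is at most $\bar y/4$.

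Each index is missed by the $n$ training draws of its task with probability at least $1/2$. The sign at a missed index is independent of all positions and of everything the algorithm sees. For $0\le y\le1$, every prediction has average loss at least $y$ against the two labels $\pm y$. The algorithm's average risk is therefore at least $\bar y/2$.

By (8) and Lemma 4(1), some realization of the construction thus has expected excess risk at least

$$
\frac{\bar y}4\ge\frac{c_0\kappa^{1/3}}8\,LR\Big(\frac\Gamma{nT}\Big)^{1/K}.
$$

**Step 7: the cost of the representation.** Instead, let each task be uniform on its own $2n$ extra points, with fixed labels $\pm L\theta$ chosen independently at random. The identical heads $f_t(z)=L\,e_1^\top z$ satisfy (2) and give $\mathcal E^*=0$. The missed-index argument gives average risk at least $L\theta/2$.

The larger of the two lower bounds is at least half their sum. ∎

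### A.4 Proof of Theorem 3

For fixed $L$, the class (2) and the number $\Gamma$ depend only on $W$. We replace $W$ by a member of a fixed finite family in three steps. Each step decreases the Laplacian in the semidefinite order, and so enlarges the class. Start with the optimal $\pi$.

1. Sparsify to at most $4T$ edges, and round the weights down to powers of two. Each $g_t$ grows by a factor of at most $18$.
2. Delete the edges of weight below $T^{-2}$, and replace $\pi$ by its average with the uniform vector. The deleted Laplacian is at most $I/T$, so $M_{\rm old}\preceq2M_{\rm new}$. Each $g_t$ at most doubles.
3. Cap the weights at $T$. By Thomson's principle, $g_t$ is the least energy of a unit flow from $t$ to the ground. The optimal flow before capping is acyclic, so it carries at most one unit on each edge. Capping adds at most $4T/T=4$ to its energy. Since $g_t\ge1$, it grows by a factor of at most $5$.

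The resulting graph has effective number of tasks at most $180\,\Gamma$. It has at most $4T$ edges, each with one of at most $3\log_2T+2$ possible weights. There are at most $\exp(CT\ln(2T))$ such graphs.

Apply (7), its counterpart for $\hat{\mathcal E}-\mathcal E$, and Lemma 3 to each of these graphs. A union bound completes the proof. ∎

## B Additional Remark on Theorem 3

We show that the logarithm is necessary. Let $n\to\infty$, with $T=16^n$, $K=\lceil\log_2(2n)\rceil$, $L=1$ and the identity representation. Using the notation of A.3, give each task uniform inputs on $2n$ fixed points of $\mathcal C_1$, with independent uniform labels $\pm c_0/2$.

Each of the $4^n$ heads $c_0\sum_x\pm\varphi_{1,x}$ has risk $c_0/2$. For each task, choose the signs by majority vote on its sample. An example is alone at its input with probability at least $1/2$, so the expected empirical risk is at most $c_0/4$.

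Join the tasks that received the same head. The chosen tuple lies in $\mathcal F(\omega,B)$ for every $B>0$. Giving equal $\pi$-mass to each component shows that $\Gamma\le4^n+1$ for small $B$. Hence $(\Gamma/nT)^{1/K}\to0$, while the expected generalization gap is at least $c_0/4$.

If $\ln(2T)$ could be replaced by $o(\ln T)=o(n)$, then Theorem 3 with $\delta=1/T$ would force this gap to zero, a contradiction.
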